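\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathrm{pr}}
\newcommand{\sd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{\normalfont \scshape Example}
\newtheorem{remark}{\normalfont \scshape Remark}

\begin{document}

\title{Extremes of Aggregated Data \\ via a Single Large Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous process in a max-domain of attraction, Engelke, de Fondeville and Oesting expressed the joint tail of several homogeneous aggregation functionals through the spectral functions of the limit. We give a short, self-contained proof of their theorem. It rests on one deterministic inequality, which compares the maximum of a family of functions with its largest member. No tightness argument or theory of functional regular variation is needed, and the Fr\'echet, Gumbel and Weibull cases are treated together. Two assumptions of the original statement turn out to be superfluous. For non-positive tail index the statement needs a positivity condition, which we show to be necessary, and for negative index it needs a correction of sign.
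\end{abstract}

\section{Introduction}

Extremes of a continuous random field $X$ on a region $S$ are commonly modeled through the limit $Z$, after standardization of its margins, of the normalized maxima
\begin{equation}\label{eq:Mn}
  M_n(s)=\max_{i=1,\dots,n}\frac{X_i(s)-b_s(n)}{a_s(n)},\quad s\in S,
\end{equation}
of independent copies of $X$. Risk, on the other hand, often depends on an aggregate $\ell(X)$ of one event, such as the rainfall collected by a catchment. The tail of the spatial integral was studied by \citet{CT96} and put on a rigorous footing by \citet{FHZ12}. \citet{DR15} treat exceedances of homogeneous functionals of regularly varying processes. The main theorem of \citet[Theorem 2]{EFO17} gives the joint tail of $(\ell_1(X),\dots,\ell_L(X))$ for an arbitrary tail index.

The proof of that theorem starts from the fact that convergence of $M_n$ implies convergence of the rescaled law of a single observation to the exponent measure of $Z$. This is where the difficulty lies. The result is due to \citet{HL01}, and it is obtained by proving relative compactness of a sequence of measures on function space and identifying the limit points; see \citet[Chapter 9]{HF06}. \citet{EFO17} combine it with uniform limit results for the normalizing functions and then distinguish three cases. The Fr\'echet case uses two-sided bounds and a modulus of continuity of the functionals, the Weibull case is left to analogy, and the Gumbel case is referred to \citet{FHZ12}. The later work of \citet{FD22} takes the convergence to the exponent measure as an assumption.

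In this paper we derive the theorem directly from the convergence of $M_n$. A block of $\varepsilon n$ observations contains one large observation with probability of order $\varepsilon$, and two with probability of order $\varepsilon^2$. If there is only one, it is uniformly close to the maximum of the block. The same holds for the Poisson points that generate $Z$. Hence, on the unit Fr\'echet scale and for a Lipschitz function $g$ that vanishes near zero,
\begin{equation}\label{eq:idea}
  n\,E\{g(\text{one observation})\}\;\approx\;\varepsilon^{-1}E\{g(\varepsilon Z)\}\;\approx\;\int g\sd\nu ,
\end{equation}
where $\nu$ is the exponent measure. Both approximations are instances of inequality \eqref{eq:key} below, whose proof takes three lines. Since \eqref{eq:idea} compares the two sides directly, there is no limit point to extract or to identify. The theorem then follows from a single choice of homogeneous functional. Apart from basic properties of weak convergence and Poisson processes, we only use the convergence of types theorem on the real line.

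The ideas behind \eqref{eq:idea} have classical sources. The first approximation is the principle of a single big jump, and the second is the analogue for maxima of recovering a L\'evy measure from the small-time behavior of its process \citep[Corollary 8.9]{Sato99}. \citet{DE11} go in the opposite direction, from regular variation to partial maxima, and also neglect the functions of small norm. The facts in our two lemmas are essentially known from the works cited above. Our contribution is the short route to them, together with the exact class of functionals for which the theorem holds.

\section{Tail limits for aggregated data}

\subsection{Background on max-stable processes}

Let $S$ be a compact metric space and $C(S)$ the space of continuous real functions on $S$ with supremum norm $\|\cdot\|$. Operations on functions are pointwise, $y_+=\max(y,0)$, and $\Rightarrow$ denotes convergence in distribution. For a tail index $\xi\in\RR$, define the increasing function
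$$ h(z)=\begin{cases}\mathrm{sgn}(\xi)\,z^{\xi}, & \xi\neq0,\\ \log z, & \xi=0.\end{cases} $$
Let $X,X_1,X_2,\dots$ be independent and identically distributed in $C(S)$, and put $R_t=\max_{1\le i\le t}X_i$. We suppose that, for functions $a_s(t)>0$ and $b_s(t)$ that are continuous in $s$,
\begin{equation}\label{eq:mda}
  \left\{\frac{R_t(s)-b_s(t)}{a_s(t)},\ s\in S\right\}\Rightarrow h(Z)\quad\text{in } C(S),\qquad t\to\infty .
\end{equation}
If this is only known along the integers, all normalizing functions are to be evaluated at $\lfloor t\rfloor$. We write $b(t)$ for the function $s\mapsto b_s(t)$. The limit is a continuous max-stable process with unit Fr\'echet margins, given by
\begin{equation}\label{eq:spec}
  Z=\max_{i\ge1}U_iW_i .
\end{equation}
Here the $U_i$ form a Poisson process on $(0,\infty)$ with intensity $u^{-2}\sd u$, and they are independently marked by copies $W_i$ of a non-negative continuous process $W$ with $E\{W(s)\}=1$.

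The following standing assumptions are those of \citet{EFO17}. If $\xi>0$, then $X\ge0$. If $\xi<0$, every $X(s)$ has upper endpoint $0$. If $\xi\le0$, then $W$ is strictly positive. Finally, there are positive functions $A$ and $a$ with
\begin{equation}\label{eq:A}
  \sup_{s\in S}\left|\frac{a_s(t)}{a(t)}-A(s)\right|\to0,\qquad t\to\infty .
\end{equation}

\subsection{Univariate tails of aggregated data}

An aggregation functional is a continuous map $\ell:C(S)\to\RR$ with $\ell(A)\ne0$ and $\ell(uf)=u\ell(f)$ for all $u>0$. For $\xi\le0$ we need that uniformly low fields have low aggregates, in the sense that
\begin{equation}\label{eq:pos}
  \sup\{\ell(f)/\ell(A):\ f\le-A\}<0 .
\end{equation}
This holds for every monotone $\ell$ with $\ell(-A)<0<\ell(A)$, and so for averages, point evaluations, maxima and minima. For linear $\ell$ it means that $\ell/\ell(A)$ is a positive functional. Indeed, if $\ell(f)/\ell(A)<0$ for some $f\ge0$, the functions $-A-uf$ make the supremum infinite. A related requirement appears in \citet[Section 2.3.1]{FD22}.

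We begin with one functional, which is the case $L=1$ of Theorem~\ref{thm2}.

\begin{theorem}\label{thm1}
Under the standing assumptions, let $\ell$ be an aggregation functional that satisfies \eqref{eq:pos} if $\xi\le0$. For $\xi\ne0$, $\sigma=\mathrm{sgn}(\xi)$ and $\xi x>0$,
$$ \lim_{t\to\infty}t\,\PP\left\{\frac{\ell(X)}{a(t)\ell(A)}>x\right\}=\theta_\xi^\ell\,|x|^{-1/\xi},\qquad
   \theta_\xi^\ell=E\left[\left\{\frac{\sigma\,\ell(\sigma AW^\xi)}{\ell(A)}\right\}_+^{1/\xi}\right]. $$
For $\xi=0$, linear $\ell$ and $x\in\RR$,
$$ \lim_{t\to\infty}t\,\PP\left[\frac{\ell(X)-\ell\{b(t)\}}{a(t)\ell(A)}>x\right]=\theta_0^\ell\,e^{-x},\qquad
   \theta_0^\ell=E\left[\exp\left\{\frac{\ell(A\log W)}{\ell(A)}\right\}\right]. $$
\end{theorem}

\begin{remark}
\citet{EFO17} further assume that $\ell$ is uniformly continuous and, for $\xi=0$, that $a_s(t)=A(s)a(t)$ exactly. We need neither. The positive part only gives the formula a meaning when $\ell$ changes sign. On the other hand, their statement contains neither condition \eqref{eq:pos} nor the sign $\sigma$. The next two examples show that it is false without them. These comments concern the preprint version, whose numbering we use.
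\end{remark}

\begin{example}
The sign matters only if $\xi<0$ and $\ell$ is not odd. Let $\xi<0$, $A\equiv1$ and $\ell(f)=\max_{s}f(s)$. Theorem~\ref{thm1} gives $\theta_\xi^\ell=E\{\max_sW(s)\}$, the classical extremal coefficient, as intended in \citet[Example 4]{EFO17}. Omitting $\sigma$ would give $E\{\min_sW(s)\}$.
\end{example}

\begin{example}\label{ex:nec}
Let $\xi\le0$, and let $\ell$ be any aggregation functional, linear if $\xi=0$, that violates \eqref{eq:pos}. Put $a(t)=(t/2)^\xi$ and $a_s(t)=A(s)a(t)$, with $b(t)=0$ if $\xi<0$ and $b(t)=A\log(t/2)$ if $\xi=0$. For $x=-1$, the event in Theorem~\ref{thm1} is $\ell(X)/\ell(A)>v_t$, where $v_t=-(t/2)^\xi$ or $v_t=\log(t/2)-1$, respectively. The supremum in \eqref{eq:pos} is non-negative, and it is infinite if $\xi=0$. We can therefore choose $f_k\le-A$ with $\ell(f_k)/\ell(A)>v_{4^k}$ for $k\ge1$.

Let $X=f_k$ with probability $2^{-k-1}$, and with probability $1/2$ let $X=Ah(P)$ for a unit Pareto variable $P$. As $h(P)\ge-1$, the $f_k$ do not affect $R_t$ once an observation of the second kind has occurred. Thus the standing assumptions hold with $W\equiv1$, and the limit asserted by \citet{EFO17} is finite. At $t=4^k$, however, $t$ times the probability of the event is at least $2^{k-1}$. So \eqref{eq:pos} is necessary for the assertion to hold for all $X$.
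\end{example}

\subsection{Multivariate tails of aggregated data}

We now turn to several aggregates of the same field. The proof of the next theorem is given in Appendix~\ref{app}.

\begin{theorem}\label{thm2}
Under the standing assumptions, let $\ell_1,\dots,\ell_L$ be aggregation functionals that satisfy \eqref{eq:pos} if $\xi\le0$. For $\xi\ne0$, $\sigma=\mathrm{sgn}(\xi)$ and $\xi x_1,\dots,\xi x_L>0$,
\begin{equation}\label{eq:main}
 \lim_{t\to\infty}t\,\PP\left\{\exists j:\frac{\ell_j(X)}{a(t)\ell_j(A)}>x_j\right\}
 =E\left[\bigvee_{j=1}^L\left\{\frac{\sigma\,\ell_j(\sigma AW^\xi)}{|x_j|\,\ell_j(A)}\right\}_+^{1/\xi}\right].
\end{equation}
For $\xi=0$, linear $\ell_1,\dots,\ell_L$ and $x_1,\dots,x_L\in\RR$,
\begin{equation}\label{eq:main0}
 \lim_{t\to\infty}t\,\PP\left[\exists j:\frac{\ell_j(X)-\ell_j\{b(t)\}}{a(t)\ell_j(A)}>x_j\right]
 =E\left[\bigvee_{j=1}^L\exp\left\{-x_j+\frac{\ell_j(A\log W)}{\ell_j(A)}\right\}\right].
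\end{equation}
\end{theorem}

For $\xi>0$ the theorem covers all aggregation functionals, monotone or not. For $\xi\le0$, Example~\ref{ex:nec} shows that no further functional can be admitted. If \eqref{eq:pos} fails, the formulas may still be valid for a particular process, and Remark~\ref{rem:all} determines exactly when.

\begin{thebibliography}{99}

\bibitem[Coles and Tawn(1996)]{CT96}
S.~G. Coles and J.~A. Tawn. Modelling extremes of the areal rainfall process. \emph{J. R. Stat. Soc. B}, 58:329--347, 1996.

\bibitem[de Fondeville and Davison(2022)]{FD22}
R.~de Fondeville and A.~C. Davison. Functional peaks-over-threshold analysis. \emph{J. R. Stat. Soc. B}, 84:1392--1422, 2022. arXiv:2002.02711.

\bibitem[de Haan and Ferreira(2006)]{HF06}
L.~de Haan and A.~Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, New York, 2006.

\bibitem[de Haan and Lin(2001)]{HL01}
L.~de Haan and T.~Lin. On convergence toward an extreme value distribution in $C[0,1]$. \emph{Ann. Probab.}, 29:467--483, 2001.

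\bibitem[Dombry and Eyi-Minko(2011)]{DE11}
C.~Dombry and F.~Eyi-Minko. Extremes of independent stochastic processes: a point process approach. arXiv:1109.6209, 2011.

\bibitem[Dombry and Ribatet(2015)]{DR15}
C.~Dombry and M.~Ribatet. Functional regular variations, Pareto processes and peaks over threshold. \emph{Stat. Interface}, 8:9--17, 2015.

\bibitem[Engelke et~al.(2017)]{EFO17}
S.~Engelke, R.~de Fondeville, and M.~Oesting. Extremal behavior of aggregated data with an application to downscaling. arXiv:1712.09816, 2017. Journal version: \emph{Biometrika}, 106:127--144, 2019.

\bibitem[Ferreira et~al.(2012)]{FHZ12}
A.~Ferreira, L.~de Haan, and C.~Zhou. Exceedance probability of the integral of a stochastic process. \emph{J. Multivariate Anal.}, 105:241--257, 2012.

\bibitem[Resnick(1987)]{Res87}
S.~I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, New York, 1987.

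\bibitem[Sato(1999)]{Sato99}
K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm2}}\label{app}

By \eqref{eq:A}, the function $A$ is continuous and hence bounded away from zero. Replacing $X$, $b(t)$ and $\ell_j$ by $X/A$, $b(t)/A$ and $f\mapsto\ell_j(Af)/\ell_j(A)$, we may assume that $A\equiv1$ and $\ell_j(1)=1$. By Slutsky's lemma, \eqref{eq:mda} becomes
\begin{equation}\label{eq:mda1}
  \{R_t-b(t)\}/a(t)\Rightarrow h(Z).
\end{equation}

\subsection{Maxima over blocks}

We use the convergence of types theorem \citep[Proposition 0.2]{Res87}: if real random variables satisfy $V_n\Rightarrow V$ and $\alpha_nV_n+\beta_n\Rightarrow\alpha V+\beta$, with $V$ non-degenerate and $\alpha_n,\alpha>0$, then $\alpha_n\to\alpha$ and $\beta_n\to\beta$.

\begin{lemma}\label{lem1}
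For every $\varepsilon>0$ we have $\{R_{\varepsilon t}-b(t)\}/a(t)\Rightarrow h(\varepsilon Z)$. If $\xi\neq0$, then moreover $\|b(t)\|/a(t)\to0$.
\end{lemma}

\begin{proof}
Put $m=\lfloor\varepsilon t\rfloor$, and note that $h(\varepsilon z)=\varepsilon^\xi h(z)+\beta$, where $\beta=\log\varepsilon$ if $\xi=0$ and $\beta=0$ otherwise. Let $t\to\infty$ and $s\to s_0$ along sequences. The distribution function of $R_m(s)$ is that of $R_t(s)$ raised to the power $m/\lfloor t\rfloor\to\varepsilon$. Since $Z(s_0)$ is unit Fr\'echet, \eqref{eq:mda1} at $m$ and at $t$ gives
$$ \frac{R_m(s)-b_s(m)}{a(m)}\Rightarrow h\{Z(s_0)\},\qquad \frac{R_m(s)-b_s(t)}{a(t)}\Rightarrow h\{\varepsilon Z(s_0)\}. $$
By convergence of types and compactness of $S$,
\begin{equation}\label{eq:types}
  \frac{a(m)}{a(t)}\to\varepsilon^\xi,\qquad \left\|\frac{b(m)-b(t)}{a(t)}-\beta\right\|\to0 .
\end{equation}
Together with \eqref{eq:mda1} at $m$, this proves the first claim.

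For $\xi\ne0$, choose $\varepsilon$ with $\varepsilon^\xi=1/4$, and put $t_0=t$ and $t_{k+1}=\lfloor\varepsilon t_k\rfloor$. Given $\delta>0$, by \eqref{eq:types} there is a large $T$ such that $t_k\ge T$ implies $a(t_{k+1})\le a(t_k)/2$ and $\|b(t_{k+1})-b(t_k)\|\le\delta a(t_k)$. As long as $t_0,\dots,t_{k-1}\ge T$, summation yields
$$ a(t_k)\le2^{-k}a(t),\qquad \|b(t)-b(t_k)\|\le2\delta a(t). $$
If $\xi>0$, stop at the first $k$ with $t_k<T$. Then $t_k$ is one of finitely many positive integers and $k\to\infty$ with $t$, so $\|b(t_k)\|/a(t)\le2^{-k}\|b(t_k)\|/a(t_k)\to0$. If $\xi<0$, fix $t\ge T$ and let $k\to\infty$. Then $t_k\uparrow\infty$ and $a(t_k)\to0$, so $R_{t_k}(s)-b_s(t_k)\to0$ in probability. As $R_{t_k}(s)$ tends to the endpoint $0$, so does $b_s(t_k)$, for every $s$. In both cases $\limsup_{t\to\infty}\|b(t)\|/a(t)\le2\delta$.
\end{proof}

\subsection{A single large observation}

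Let $D\subset C(S)$ be the cone of non-negative functions if $\xi>0$, and of strictly positive functions if $\xi\le0$. It contains $W$ and $Z$.

\begin{lemma}\label{lem2}
For each $t$, let $Y_t,Y_{t,1},Y_{t,2},\dots$ be independent and identically distributed in $D$, and suppose that $\max_{i\le\varepsilon t}Y_{t,i}\Rightarrow\varepsilon Z$ for all $\varepsilon\in(0,1]$. If $\phi:D\to[0,\infty)$ is continuous and positively homogeneous, and $\phi(f)\le1$ whenever $\|f\|$ is small enough, then
$$ \lim_{t\to\infty}t\,\PP\{\phi(Y_t)>1\}=E\{\phi(W)\}. $$
\end{lemma}

\begin{proof}
The points $\varepsilon U_iW_i$ form a Poisson process with intensity $\varepsilon\nu$, where $\nu(B)=E\int_0^\infty1\{uW\in B\}\,u^{-2}\sd u$. With $\lambda=E\|W\|$, integration over $u$ gives
$$ \nu(\phi>1)=E\{\phi(W)\},\qquad\nu(\phi=1)=0,\qquad\nu(\|f\|>c)=\lambda/c,\quad c>0. $$
Thus $\PP(\|Z\|\le c)=e^{-\lambda/c}$, and $\lambda<\infty$. The hypothesis for $\varepsilon=1$ shows that $\PP(\|Y_t\|\le c)^{\lfloor t\rfloor}\to e^{-\lambda/c}$, that is, $t\,\PP(\|Y_t\|>c)\to\lambda/c$.

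Choose $r>0$ with $\phi(f)\le1$ for $\|f\|\le2r$. Let $g:D\to[0,1]$ be $K$-Lipschitz and zero on $\{\|f\|\le r\}$, and let $0<c<r$. For a countable family $(f_i)$ in $D$ with maximum in $D$, write $N_c$ for the number of $i$ with $\|f_i\|>c$. Then
\begin{equation}\label{eq:key}
  \Big|\,g\Big(\max_if_i\Big)-\sum_ig(f_i)\Big|\le KcN_r+N_c(N_c-1).
\end{equation}
Indeed, if $N_r=0$, both terms on the left vanish. If $N_c\ge2$, both lie in $[0,N_c]$. Otherwise one function $f_k$ has norm above $r$ and all others have norm at most $c$, so the sum is $g(f_k)$ and $0\le\max_if_i-f_k\le c$.

Take expectations in \eqref{eq:key} for the two families $(Y_{t,i})_{i\le\varepsilon t}$ and $(\varepsilon U_iW_i)_{i\ge1}$. The count $N_c$ is binomial or Poisson, so $E\{N_c(N_c-1)\}\le(EN_c)^2$, and its mean tends to or equals $\varepsilon\lambda/c$. After division by $\varepsilon$ we obtain
$$ \limsup_{t\to\infty}\left|\frac{E\{g(\varepsilon Z)\}}{\varepsilon}-tE\{g(Y_t)\}\right|\le\eta,\qquad
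   \left|\frac{E\{g(\varepsilon Z)\}}{\varepsilon}-\int g\sd\nu\right|\le\eta, $$
where $\eta=Kc\lambda/r+\varepsilon\lambda^2/c^2$. Choosing $\varepsilon=c^3$ and letting $c\to0$ shows that $tE\{g(Y_t)\}\to\int g\sd\nu$.

Finally, for $B=\{\phi>1\}$ and $K\ge1/r$, apply this to the two outer functions in
$$ \min\{1,K\,\mathrm{dist}(f,D\setminus B)\}\le1_B(f)\le\{1-K\,\mathrm{dist}(f,B)\}_+ . $$
Both are $K$-Lipschitz and vanish on $\{\|f\|\le r\}$. As $K\to\infty$ they tend to $1_B$ outside the $\nu$-null set $\{\phi=1\}$. By dominated convergence, $t\,\PP(Y_t\in B)\to\nu(B)$.
\end{proof}

\subsection{Choice of the functional}

\begin{proof}[Proof of Theorem \ref{thm2}]
If $\xi\ne0$, Lemma~\ref{lem1} allows us to take $b(t)=0$. If $\xi<0$, then $X$ is almost surely strictly negative on $S$, because $\PP(\max_sX(s)\ge0)\le\PP(\max_sR_t(s)\ge0)\to0$ by \eqref{eq:mda1}. In all cases we may therefore define elements of $D$ by
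$$ Y_t=h^{-1}\left\{\frac{X-b(t)}{a(t)}\right\},\qquad Y_{t,i}=h^{-1}\left\{\frac{X_i-b(t)}{a(t)}\right\}. $$
The map $f\mapsto h(f)$ is a homeomorphism of $D$ onto its image and commutes with maxima, so Lemma~\ref{lem1} gives $\max_{i\le\varepsilon t}Y_{t,i}\Rightarrow\varepsilon Z$. For $f\in D$, put
\begin{equation}\label{eq:phi}
 \phi(f)=\begin{cases}
   \max_j\,[\ell_j\{h(f)\}/x_j]_+^{1/\xi}, & \xi\ne0,\\
   \max_j\,\exp\{\ell_j(\log f)-x_j\}, & \xi=0.
 \end{cases}
\end{equation}
If $\xi>0$, then $\phi$ is continuous and $\phi(0)=0$. If $\xi\le0$, condition \eqref{eq:pos} provides $\kappa>0$ with $\ell_j\{h(f)\}\le\kappa\,h(\|f\|)$ for all $j$ whenever $h(\|f\|)<0$. This bound tends to $-\infty$ as $\|f\|\to0$, and for $\xi<0$ it shows that $\ell_j\{h(f)\}<0$ on all of $D$. Hence $\phi$ is always finite, continuous, and at most $1$ near zero. It is positively homogeneous, since $h(uf)=u^\xi h(f)$ for $\xi\neq0$, and $\ell_j\{\log(uf)\}=\log u+\ell_j(\log f)$ for $\xi=0$.

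The events in \eqref{eq:main} and \eqref{eq:main0} state that $\ell_j\{h(Y_t)\}>x_j$ for some $j$, which is equivalent to $\phi(Y_t)>1$. The right-hand sides equal $E\{\phi(W)\}$. Lemma~\ref{lem2} completes the proof.
\end{proof}

\begin{remark}\label{rem:all}
If $\xi\le0$ and \eqref{eq:pos} is dropped, \eqref{eq:phi} still defines a continuous homogeneous map into $[0,\infty]$, with $0^{1/\xi}=\infty$ for $\xi<0$. Lemma~\ref{lem2} applied to $\min\{\phi(f),\|f\|/r\}$ gives, for every $r>0$,
$$ t\,\PP\{\phi(Y_t)>1,\ \|Y_t\|>r\}\to E[\min\{\phi(W),\|W\|/r\}]. $$
Letting $r\to0$, we see that \eqref{eq:main} or \eqref{eq:main0} holds if and only if either its right-hand side is infinite or $\lim_{r\to0}\limsup_{t\to\infty}t\,\PP\{\phi(Y_t)>1,\ \|Y_t\|\le r\}=0$.
\end{remark}

\end{document}
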